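\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\bits}{\mathrm{bits}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Online Learning with Vector Costs\\ below the Square-Root Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online learning with vector costs, each action incurs a cost in $d$ dimensions, and the learner is judged by a norm of its total cost. Polylogarithmic competitive ratios are known for symmetric norms. For an arbitrary monotone norm, Euclidean approximation gives the ratio $O(\sqrt d)$, and the more general method of supermodular approximation provably does no better. We show that this barrier can be passed for every monotone norm: the ratio $\sqrt d\,\exp(-\Omega(\sqrt{\log d}))$ is always attainable, even with bandit feedback. The proof rests on a new maximal inequality for vector martingales, obtained from an entropy argument about pairs of outcomes. We also construct norms that force the ratio $\sqrt d\,\exp(-O(\sqrt{\log d\log\log d}))$. The optimal ratio is therefore $\sqrt d\,\exp(-(\log d)^{1/2+o(1)})$. The same answer holds for adversarial bandits with knapsacks when the optimal value is known and the budget is linear in the horizon.
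\end{abstract}

\section{Introduction}
A decision often has several kinds of cost, and their relative prices are not always known. A system that routes jobs, for example, consumes time, memory and bandwidth on many machines, and the final bill depends on which pricing scenario comes true. A cautious learner tries to keep the largest possible bill small. The largest of a family of nonnegative linear functions is a monotone norm, provided that every coordinate is priced by one of them. This leads to \emph{online learning with vector costs} \cite{KS20}, where the norm of the learner's total cost is compared with that of the best fixed distribution over actions. A related model was studied in \cite{EKMM09}.

Sublinear regret is in general impossible here against an adversary, so performance is measured by a competitive ratio. Most of what is known concerns norms with special structure. Kesselheim and Singla \cite{KS20} showed that the optimal ratio for the $\ell_p$ norm on $\R^d$ is $\Theta(\min\{p,\log d\})$. Kesselheim, Molinaro and Singla obtained $O(\log^2 d)$ for symmetric norms \cite{KMS23} and $O(\log d)$ for Orlicz norms \cite{KMS24}. These results extend to adversarial bandits with knapsacks \cite{ISSS19}. Recent work on the related load balancing problem includes \cite{KMPS26,Sym26}.

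A family of pricing scenarios need not have any symmetry, however, and the guiding question of \cite{KMS23} is how to handle general monotone norms. The standard answer is to replace the norm by a Euclidean one, at the price of a factor $\sqrt d$. It was shown in \cite{KMS24} that their much richer class of supermodular approximations meets the same $\sqrt d$ barrier. This leaves open whether the barrier belongs to the method or to the learning problem. To our knowledge, no $o(\sqrt d)$ guarantee valid for all monotone norms has been given.

In this paper we pass the barrier and determine how far it can be passed. Let $\rho(d)$ be the best competitive ratio attainable for all monotone norms on $\R^d$. We prove that there are absolute constants $c_1,c_2>0$ such that, for all large $d$,
\begin{equation}\label{main}
\sqrt d\,\exp\!\big(-c_1\sqrt{\ln d\,\ln\ln d}\big)\;\le\;\rho(d)\;\le\;\sqrt d\,\exp\!\big(-c_2\sqrt{\ln d}\big).
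\end{equation}
The upper bound is the main result. It improves on $\sqrt d$ by more than every power of $\log d$, with no assumption on the norm. The lower bound shows that the exponent $\sqrt{\ln d}$ of this saving is correct up to a factor $O(\sqrt{\ln\ln d})$.

Section II gives the definitions and discusses the closest work. Section III proves the upper bound, and Section IV proves the lower bound. Section V lists what remains open.

\section{Preliminaries and Related Works}
We first fix the model. We then describe two earlier approaches, one based on approximating the norm and the other on the minimax theorem.

\subsection{Preliminaries}
Inequalities, maxima and floors of vectors are taken coordinatewise. A norm on $\R^d$ is \emph{monotone} if $|x|\le|x'|$ implies $\|x\|\le\|x'\|$. Its dual norm $\|\cdot\|_*$ is also monotone, and for $x,y\ge0$,
\[
\|x\|=\max\{\ip{y'}{x}:y'\ge0,\ \|y'\|_*\le1\},\qquad
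\|y\|_*=\max\{\ip{y}{z}:z\ge0,\ \|z\|\le1\}.
\]
We write $\one_A$ for the indicator vector of a set $A\subseteq[d]$, $\one$ for the all-ones vector, and $G=\|\one\|$.

The learner knows the norm, the number $n$ of actions and the horizon $T$. An adversary fixes matrices $C_1,\dots,C_T\in[0,1]^{d\times n}$. In round $t$ the learner plays a point $x_t$ of the probability simplex $\Delta_n$ and incurs the cost $C_tx_t$. With \emph{full feedback} it then sees $C_t$. With \emph{bandit feedback}, $x_t$ must be a vertex of $\Delta_n$, and only $C_tx_t$ is seen. Put
\[
\ALG=\Big\|\sum_tC_tx_t\Big\|,\qquad \OPT=\min_{x\in\Delta_n}\Big\|\sum_tC_tx\Big\|.
\]
As in \cite{KS20}, a learner is \emph{$R$-competitive} if $\E\,\ALG\le R\cdot\OPT+o(T)$. The $o(T)$ term may depend on $n$ and on the norm, but not on the matrices.

In \emph{bandits with knapsacks}, each action also earns a reward in $[0,1]$, and there is a null action with no reward and no cost. Once the norm of the total cost exceeds a budget $B$, only the null action may be played. The benchmark $V$ is the largest reward that a fixed $x\in\Delta_n$ collects while it stays within the budget. We consider the case where $V$ is given to the learner and $B=\Omega(T)$. A learner is $R$-competitive if its expected reward is at least $V/R-o(T)$.

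We use two standard algorithms for scalar losses in $[0,1]^n$, which may depend on the learner's past plays. Over $T$ rounds, Hedge \cite{FS97} has regret at most $\Reg=O(\sqrt{T\log n})$ with full feedback. With bandit feedback, Exp3.P \cite{ACFS02,BC12} has regret at most $\Reg=O(\sqrt{nT\log(nT)})$ with probability at least $1-T^{-2}$. These bounds also hold at any given stopping time, since all later losses can be replaced by zero. We also use Pinsker's inequality, which says that the $L_1$ distance between two distributions is at most $\sqrt{2\,\mathrm{KL}}$. Entropies are in nats.

\subsection{Learning with Approximated Norms}
A monotone norm is \emph{$p$-supermodular} if its $p$-th power has increasing marginal gains on $\R^d_+$. The algorithms of \cite{KMS24} replace the given norm by a $p$-supermodular one that approximates it within a factor $a$, and their competitive ratios are of order $ap$. By John's theorem \cite{John48} and symmetry under sign changes, every monotone norm is within a factor $\sqrt d$ of a weighted Euclidean norm. Thus $p=2$ and $a=\sqrt d$ are always available.

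However, Lemma 1.11 of \cite{KMS24} gives monotone norms for which every such approximation has $ap=\Omega(\sqrt d)$. The upper bound in (\ref{main}) therefore cannot be obtained by finding a better approximation of this kind.

\subsection{Minimax Analysis and Martingales}
Kesselheim, Molinaro, Patton and Singla \cite{KMPS26} use the minimax theorem to replace the adversary by a prior, and let the algorithm follow the posterior mean of a solution that is optimal in hindsight. Our Lemma \ref{prices} applies that principle to prices. The further reduction from prices to scalar regret follows \cite{KS20}. We do not claim either idea as new.

The principle leaves one with a martingale inequality to prove for the norm in question. The inequality that we need is a martingale form of the Hardy--Littlewood property of Banach lattices \cite{GMT93}. Euclidean approximation proves it with constant $O(\sqrt d)$, and our task is to improve this constant for every norm. One step of our proof selects a scale at which an entropy barely changes, a device familiar from Tao's entropy decrement argument \cite{Tao16}.

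On the negative side, recursive constructions give polynomial lower bounds for online selection in a known graph \cite{BFL96} and for martingale constants of iterated $L_p(L_q)$ spaces \cite{Qiu12}. Our lower bound also hides random bits at the levels of a recursion. To come close to $\sqrt d$, it combines them with concatenated Reed--Solomon codes \cite{Forney66}.

\section{Competitive Learner for Arbitrary Norms}
\subsection{Problem Formulation}
Let $\rho(d)$ be the infimum of all $R$ such that an $R$-competitive learner exists for every monotone norm on $\R^d$ and every $n$. Our bounds apply to both feedback models, so the notation does not distinguish them.

We bound $\rho(d)$ through the following question. Take a finite probability space $\Omega$, in which every outcome has positive probability, and a filtration $\cF_0\subseteq\dots\subseteq\cF_T$. Let $y:\Omega\to\R^d_+$ satisfy $\|y\|_*\le1$ everywhere, and put
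\begin{equation}\label{maxfn}
y_t=\E[y\mid\cF_t],\qquad y^*=\max_{0\le t\le T}y_t .
\end{equation}
One may think of $y$ as the price vector that will turn out to be worst, and of $y_t$ as its forecast at time $t$. How large can $\E\|y^*\|_*$ be?

\subsection{Problem Analysis}
The only fact about the norm that we use is that $\ip{y}{z}\le1$ whenever $\|y\|_*\le1$ and $\|z\|\le1$. This holds even when $y$ and $z$ come from two different outcomes. We first study this pairwise constraint for sets.

Let $A$ and $Z$ be random subsets of $[d]$, and let $m\ge1$ be a real number such that
\begin{equation}\label{pair}
|A(u)\cap Z(v)|\le m\qquad\text{for all }u,v\in\Omega .
\end{equation}
Fix $\alpha,\beta\in(0,1]$. A coordinate $e$ is \emph{activated} at the first time $t\le T$, if there is one, at which
\[
\PP(e\in A\mid\cF_t)\ge\alpha\quad\text{and}\quad\PP(e\in Z\mid\cF_t)\ge\beta .
\]
Let $\nu$ be the number of activated coordinates, and put
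\[
N=\E\,\nu,\qquad L=\frac{m}{\alpha\beta}\ge1 .
\]
The quantity that we eventually need to bound is $N/L$. The first lemma bounds it by $\sqrt{d/L}$.

\begin{lemma}\label{second}
For every $\sigma$-field $\mathcal H$ on $\Omega$,
\begin{equation}\label{cond}
\sum_e\PP(e\in A\mid\mathcal H)\,\PP(e\in Z\mid\mathcal H)\le m .
\end{equation}
Moreover, $N\le\sqrt{dL}$.
\end{lemma}
\begin{proof}
On an atom of $\mathcal H$, the left side of (\ref{cond}) is the mean of $|A(u)\cap Z(v)|$ for $u,v$ drawn independently from that atom. This proves (\ref{cond}).

Let $\pi_e$ be the probability that $e$ is activated. Conditioning at the activation time gives $\PP(e\in A)\ge\alpha\pi_e$ and $\PP(e\in Z)\ge\beta\pi_e$. With $\mathcal H$ trivial, (\ref{cond}) yields $\sum_e\pi_e^2\le L$. Hence $N=\sum_e\pi_e\le\sqrt{dL}$.
\end{proof}

So $N/L$ can be close to $\sqrt d$ only if $L$ is small. The next lemma shows that $N$ is then far smaller than $\sqrt d$. The idea is to apply (\ref{cond}) after revealing the names of $k$ randomly chosen activated coordinates. These names carry only $k\ln(d+1)$ nats. If they are sampled from a window of suitable length, they say little about whether the named coordinates belong to $A$ or to $Z$. Each of them then contributes about $\alpha\beta$ to (\ref{cond}), which is impossible when $k$ is much larger than $L$.

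\begin{lemma}\label{key}
Let
\[
k=\lceil256L\rceil,\qquad b=\lceil256L^2k\ln(d+1)\rceil,\qquad h=\lceil512\ln(2L)\rceil .
\]
Then $N<b^h$.
\end{lemma}
\begin{proof}
Suppose that $N\ge b^h$.

\emph{Step 1: change of time.} List the activated coordinates as $\xi_1,\dots,\xi_\nu$ in order of activation, breaking ties by index. Let $\tau_i$ be the activation time of $\xi_i$. For $i>\nu$ put $\tau_i=T+1$ and $\xi_i=\bot$, a symbol outside $[d]$. Let $\cF_{T+1}=2^\Omega$ and $\cG_i=\cF_{\tau_i}$. The $\tau_i$ are nondecreasing stopping times, so $(\cG_i)_{i\ge1}$ is a filtration. Both $\xi_i$ and the event $\{i\le\nu\}$ are $\cG_i$-measurable. On this event,
\[
\PP(\xi_i\in A\mid\cG_i)\ge\alpha,\qquad\PP(\xi_i\in Z\mid\cG_i)\ge\beta .
\]
For $j\ge i$ define
\[
X_{i,j}=\frac{\PP(\xi_i\in A\mid\cG_j)}{\PP(\xi_i\in A\mid\cG_i)},\qquad
X'_{i,j}=\frac{\PP(\xi_i\in Z\mid\cG_j)}{\PP(\xi_i\in Z\mid\cG_i)}
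\]
on $\{i\le\nu\}$, and set both equal to $1$ elsewhere. As functions of $j$ these are martingales that start at $1$. They take values in $[0,1/\alpha]$ and $[0,1/\beta]$, respectively, and hence in $[0,L]$.

\emph{Step 2: choice of scale.} Let $\varphi(x)=x\ln x$, with $\varphi(0)=0$, and put
\[
\Phi(s)=\frac1N\sum_{i\ge1}\E\big[\varphi(X_{i,i+s})+\varphi(X'_{i,i+s})\big].
\]
By Jensen's inequality, each of $\E\varphi(X_{i,i+s})$ and $\E\varphi(X'_{i,i+s})$ is nonnegative and nondecreasing in $s$. Also $\E\varphi(X_{i,i+s})\le\PP(i\le\nu)\ln(1/\alpha)$, and similarly for $X'$. Thus $0\le\Phi\le\ln L$. Consequently some $s\in\{1,b,\dots,b^{h-1}\}$ satisfies
\begin{equation}\label{scale}
\Phi(W)-\Phi(s)\le\frac{\ln L}{h}\le\frac1{512},\qquad\text{where }W=bs\le N .
\end{equation}

\emph{Step 3: sampling from a window.} Partition the positive integers into consecutive windows $I$ of length $W$. Then
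\begin{equation}\label{windows}
\sum_I\PP(\nu\ge\min I)=\E\lceil\nu/W\rceil\le 2N/W .
\end{equation}
For a window $I$ and a tuple $\mathbf i=(i_1,\dots,i_k)\in I^k$, let $S=(\xi_{i_1},\dots,\xi_{i_k})$. All conditional expectations below are taken under $\PP$, with $I$ and $\mathbf i$ fixed. For $r\in[k]$ define the event
\[
\Gamma_r=\big\{i_r\le\nu,\ \ \PP(\xi_{i_r}\in A\mid\cG_{i_r},S)\ge\alpha/2,\ \ \PP(\xi_{i_r}\in Z\mid\cG_{i_r},S)\ge\beta/2\big\}.
\]
Let $J$ be the set of those $r$ for which $i_r$ occurs only once in $\mathbf i$. Finally, define a measure on triples $(I,\mathbf i,\omega)$ by
\[
\Q(I,\mathbf i,\omega)=\frac{\PP(\omega)\,\one\{i_1\le\nu(\omega)\}}{N\,W^{k-1}} .
\]
It is a probability measure because $\sum_i\PP(i\le\nu)=N$. We derive incompatible bounds on $\Q(\Gamma_1,\,1\in J)$.

\emph{Step 4: the upper bound.} Fix $I$ and $\mathbf i$, and let $\gamma_r=\PP(\Gamma_r\mid S)$. The tower property gives
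\[
\PP(\xi_{i_r}\in A\mid S)\ge\alpha\gamma_r/2,\qquad\PP(\xi_{i_r}\in Z\mid S)\ge\beta\gamma_r/2 .
\]
On an atom of $\sigma(S)$ the symbols $\xi_{i_r}$, $r\in J$, are fixed, and those other than $\bot$ are distinct coordinates. If $\xi_{i_r}=\bot$, then $\gamma_r=0$. Hence (\ref{cond}) gives $\sum_{r\in J}\gamma_r^2\le4L$. Every $\gamma_r$ vanishes on $\{\nu<\min I\}$, so Cauchy--Schwarz yields
\[
\sum_{r\in J}\PP(\Gamma_r)\le2\sqrt{Lk}\;\PP(\nu\ge\min I).
\]
Permuting the entries of $\mathbf i$ does not change $\sigma(S)$. By this symmetry and (\ref{windows}),
\begin{equation}\label{upperQ}
\Q(\Gamma_1,\,1\in J)=\frac WN\sum_I\frac1{W^k}\sum_{\mathbf i\in I^k}\frac1k\sum_{r\in J}\PP(\Gamma_r)\le4\sqrt{L/k}\le\frac14 .
\end{equation}

\emph{Step 5: the lower bound.} Write $i=i_1$, $j_2=\max I$ and $j_1=\min\{i+s,j_2\}$. Since $S$ is $\cG_{j_2}$-measurable, on $\{i\le\nu\}$ we have
\[
\widetilde X:=\frac{\PP(\xi_i\in A\mid\cG_i,S)}{\PP(\xi_i\in A\mid\cG_i)}=\E[X_{i,j_2}\mid\cG_i,S].
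\]
As $\{i\le\nu\}\in\cG_i$, the conditional Jensen inequality gives
\begin{equation}\label{split}
\E_\Q|\widetilde X-1|\le\E_\Q|X_{i,j_2}-X_{i,j_1}|+\E_\Q\big|\E[X_{i,j_1}\mid\cG_i,S]-1\big| .
\end{equation}

Consider the first term. Both $X_{i,j_2}$ and $X_{i,j_1}$ are probability densities with respect to $\Q$. By the martingale property, the relative entropy of the former with respect to the latter is
\[
\E_\Q\big[\varphi(X_{i,j_2})-\varphi(X_{i,j_1})\big]=\frac1N\sum_{i\ge1}\E\big[\varphi(X_{i,j_2})-\varphi(X_{i,j_1})\big],
\]
where $j_1,j_2$ are determined by $i$. For each $i$, either $j_1=j_2$, or $j_1=i+s$ and $j_2\le i+W$. So this relative entropy is at most $\Phi(W)-\Phi(s)$. By (\ref{scale}) and Pinsker's inequality, the first term of (\ref{split}) is at most $1/16$.

For the second term, consider the atom of $\cG_{j_1}$ that contains the outcome. Let $\delta$ be the relative entropy of its law given $(\cG_i,S)$ with respect to its law given $\cG_i$. Since $X_{i,j_1}\in[0,L]$ and $\E[X_{i,j_1}\mid\cG_i]=1$, Pinsker's inequality gives
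\begin{equation}\label{pinsker}
\big|\E[X_{i,j_1}\mid\cG_i,S]-1\big|\le L\sqrt{\delta/2}.
\end{equation}
Fix $I$ and $i_2,\dots,i_k$, and let $H_j$ be the conditional entropy of $(\xi_{i_2},\dots,\xi_{i_k})$ given $\cG_j$. The sequence $H_j$ is nonnegative and nonincreasing, and it does not depend on $i$. The mean $\E\delta$ is the mutual information between $S$ and $\cG_{j_1}$ given $\cG_i$. Because $\xi_i$ is $\cG_i$-measurable, it equals $H_i-H_{j_1}$. When we sum over $i\in I$, each decrement $H_j-H_{j+1}$ is counted at most $s$ times. Therefore
\[
\sum_{i\in I}\E\delta\le s\,H_{\min I}\le s\,k\ln(d+1)\,\PP(\nu\ge\min I).
\]
The last inequality holds because all the symbols equal $\bot$ on the $\cG_{\min I}$-measurable event $\{\nu<\min I\}$. Average over $i_2,\dots,i_k$ and sum over $I$. By (\ref{windows}),
\[
\E_\Q\,\delta\le\frac{s\,k\ln(d+1)}{N}\cdot\frac{2N}{W}=\frac{2k\ln(d+1)}{b}\le\frac1{128L^2}.
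\]
Together with (\ref{pinsker}) and Jensen's inequality, this bounds the second term of (\ref{split}) by $1/16$.

Thus $\E_\Q|\widetilde X-1|\le1/8$, and Markov's inequality gives $\Q(\widetilde X<1/2)\le1/4$. The same argument applies with $Z$ and $X'$ in place of $A$ and $X$. Hence $\Q(\Gamma_1)\ge1/2$. Under $\Q$, given $I$ and $i_1$, the other indices are uniform on $I$. So $\Q(1\notin J)\le k/W\le k/b<1/4$. It follows that $\Q(\Gamma_1,\,1\in J)>1/4$, which contradicts (\ref{upperQ}).
\end{proof}

The two lemmas cover complementary ranges of $L$, and the ranges meet where $\ln L$ is of order $\sqrt{\ln d}$. A dyadic decomposition now carries the conclusion from sets to vectors.

\begin{theorem}\label{maximal}
There is an absolute constant $c_0$ such that, for every monotone norm on $\R^d$ and every $y$ as in (\ref{maxfn}),
\[
\E\|y^*\|_*\le\kappa_d:=c_0\sqrt d\,\exp\!\big(-\sqrt{\ln d}/200\big).
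\]
\end{theorem}
\begin{proof}
We first bound $N/L$ for arbitrary $A,Z,m,\alpha,\beta$ as above. If $\ln L\ge\sqrt{\ln d}/80$, Lemma \ref{second} gives $N/L\le\sqrt d\exp(-\sqrt{\ln d}/160)$. Otherwise Lemma \ref{key} gives, as $d\to\infty$,
\[
\ln N\le h\ln b\le\big(512\ln L+O(1)\big)\big(3\ln L+O(\ln\ln d)\big)\le(0.24+o(1))\ln d ,
\]
so $N/L\le d^{1/4}$ for large $d$. Since $N/L\le\sqrt d$ for every $d$, we obtain in all cases
\begin{equation}\label{NL}
\frac{\alpha\beta N}{m}\le R_d,\qquad R_d=O\big(\sqrt d\,\exp(-\sqrt{\ln d}/160)\big),
\end{equation}
with an absolute implied constant.

Now rescale the coordinates so that each standard basis vector has norm $1$, and rescale $y$ inversely. This does not change $\|y\|_*$ or $\|y^*\|_*$. All coordinates of a vector in either unit ball are now at most $1$. For each outcome choose $z\ge0$ with $\|z\|\le1$ and $\ip{y^*}{z}=\|y^*\|_*$. Let $\cD=\{2^{-j}:0\le j\le\lceil\log_2d\rceil\}$. The elements of $\cD$ sum to at most $2$, and
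\begin{equation}\label{dyadic}
x\le\frac1d+2\sum_{a\in\cD}a\,\one\{x\ge a\}\qquad\text{for all }x\in[0,1].
\end{equation}
For $a,c\in\cD$ put $A_a=\{e:y(e)\ge a\}$, $Z_c=\{e:z(e)\ge c\}$ and $f_a(e)=\max_t\PP(e\in A_a\mid\cF_t)$. By (\ref{dyadic}), $y^*(e)\le1/d+2\sum_aaf_a(e)$. Applying (\ref{dyadic}) to $z(e)$ and then using this bound, we get
\begin{equation}\label{dec1}
\ip{y^*}{z}\le5+4\sum_{a,c\in\cD}ac\sum_{e\in Z_c}f_a(e).
\end{equation}

Fix $a$ and $c$. For any outcomes $u,v$, monotonicity gives $\|a\one_{A_a(u)}\|_*\le1$ and $\|c\one_{Z_c(v)}\|\le1$. Hence $A_a$ and $Z_c$ satisfy (\ref{pair}) with $m=1/(ac)\ge1$. Let $N_{\alpha,\beta}$ be their expected number of activated coordinates at thresholds $\alpha,\beta$. Let $\sigma=\sigma(e,\alpha)$ be the first time at which $\PP(e\in A_a\mid\cF_t)\ge\alpha$, with $\sigma=\infty$ if there is none. If $\sigma<\infty$ and $\PP(e\in Z_c\mid\cF_\sigma)\ge\beta$, then $e$ is activated at these thresholds. Two more applications of (\ref{dyadic}) therefore give
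\begin{align*}
\E\sum_{e\in Z_c}f_a(e)
&\le1+2\sum_{\alpha\in\cD}\alpha\sum_e\E\big[\one\{\sigma<\infty\}\,\PP(e\in Z_c\mid\cF_\sigma)\big]\\
&\le5+4\sum_{\alpha,\beta\in\cD}\alpha\beta N_{\alpha,\beta}.
\end{align*}
By (\ref{NL}) and (\ref{dec1}), $\E\|y^*\|_*\le5+4|\cD|^2(5+4|\cD|^2R_d)$. The logarithmic factor $|\cD|^4$ is absorbed by changing $160$ to $200$.
\end{proof}

\subsection{The Learner}
Write $\kappa=\kappa_d$. Taking $y$ constant shows that $\kappa\ge1$. We use Theorem \ref{maximal} to obtain prices that never decrease, stay bounded in the dual norm, and charge a large amount for every cost sequence of large norm.

Fix $D>0$, and let $\mathcal W$ be the set of sequences of at most $T$ vectors from $\{0,1\}^d$, including the empty sequence. Call $(c_1,\dots,c_r)\in\mathcal W$ \emph{terminal} if $\|c_1+\dots+c_r\|\ge D$ and no proper prefix has this property.

\begin{lemma}\label{prices}
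There is a map $p^D:\mathcal W\to\R^d_+$ such that
\begin{enumerate}
\item $p^D$ does not decrease when a sequence is extended;
\item $\|p^D\|_*\le3\kappa$ everywhere;
\item $\sum_{t\le r}\ip{p^D(c_1,\dots,c_t)}{c_t}\ge D/2$ for every terminal sequence $(c_1,\dots,c_r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The maps with properties 1 and 2 form a nonempty compact convex set, and the sum in property 3 is linear in the map. By the minimax theorem it suffices to obtain property 3 in expectation, for a given distribution on terminal sequences.

Draw a sequence from this distribution and pad it with zeros to length $T$. Let $\cF_t=\sigma(c_1,\dots,c_t)$. Choose $y\ge0$, as a function of the sequence, with $\|y\|_*\le1$ and $\ip{y}{\sum_tc_t}\ge D$. Let $y_t^*=\max_{s\le t}y_s$, and let $\sigma$ be the first $t$ with $\|y_t^*\|_*>2\kappa$, or $\infty$ if there is none. Define $p^D(c_1,\dots,c_t)=y^*_{\min\{t,\sigma\}}$. On a sequence of probability zero, use the value at its longest prefix of positive probability.

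Property 1 is clear, and property 2 holds because $\|p^D\|_*\le2\kappa+1$. By Theorem \ref{maximal} and Markov's inequality, $\PP(\sigma=\infty)\ge1/2$. Since $c_t$ and $\{t\le\sigma\}$ are $\cF_t$-measurable, the expected sum in property 3 is at least
\[
\E\sum_t\one\{t\le\sigma\}\ip{y_t}{c_t}=\E\sum_t\one\{t\le\sigma\}\ip{y}{c_t}\ge D\,\PP(\sigma=\infty)\ge D/2 .\qedhere
\]
\end{proof}

The learner uses these prices to turn vector costs into scalar losses, and it finds the right value of $D$ by doubling. Algorithm \ref{alg} gives the details. Inside an epoch, rounds are numbered from $1$. The prices depend only on costs that the learner has incurred, so the algorithm can be run with either type of feedback.

\begin{algorithm}[h]
\caption{Online learning with vector costs under a monotone norm}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} a monotone norm, the horizon $T$, and a scalar learner (Hedge or Exp3.P)
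\FOR{$D=G,2G,4G,\dots$, halting as soon as $T$ rounds have been played in total}
\STATE start a fresh copy of the scalar learner; set $t=0$, $\Lambda_0=0$, $p_0=p^D(\emptyset)$
\REPEAT
\STATE set $t=t+1$ and play the point $x_t$ chosen by the scalar learner
\STATE give it feedback for the loss function $x\mapsto\ip{p_{t-1}}{C_tx}/(3\kappa G)\in[0,1]$
\STATE set $\Lambda_t=\Lambda_{t-1}+C_tx_t$, \ $c_t=\lfloor\Lambda_t\rfloor-\lfloor\Lambda_{t-1}\rfloor$, \ $p_t=p^D(c_1,\dots,c_t)$
\UNTIL{$\|\lfloor\Lambda_t\rfloor\|\ge D$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
For every monotone norm on $\R^d$, and with either type of feedback, Algorithm \ref{alg} satisfies
\[
\E\,\ALG\le72\,\kappa_d\big(\OPT+G(\Reg+3)\big).
\]
In particular, $\rho(d)=O\big(\sqrt d\exp(-\sqrt{\ln d}/200)\big)$.
\end{theorem}
\begin{proof}
Consider a completed epoch with parameter $D$ and length $r$. Its sequence $(c_1,\dots,c_r)$ is terminal. Let $v_t=C_tx_t$ and $f_t=\Lambda_t-\lfloor\Lambda_t\rfloor$, so that $c_t=v_t+f_{t-1}-f_t$ and $f_0=0$. Summation by parts gives
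\[
\sum_{t\le r}\ip{p_t}{c_t}=\sum_{t\le r}\ip{p_{t-1}}{v_t}+\sum_{t\le r}\ip{p_t-p_{t-1}}{v_t+f_{t-1}}-\ip{p_r}{f_r}.
\]
The prices are nondecreasing and $v_t+f_{t-1}\le2\cdot\one$. So the second sum on the right is at most $2\ip{p_r}{\one}\le6\kappa G$. By Lemma \ref{prices},
\begin{equation}\label{charge}
\sum_{t\le r}\ip{p_{t-1}}{C_tx_t}\ge D/2-6\kappa G .
\end{equation}

There are at most $T$ epochs, so with probability at least $1-1/T$ the regret bound holds in all of them. Assume this, and let $x^*$ attain $\OPT$. Then
\[
\sum_{t\le r}\ip{p_{t-1}}{C_tx_t}\le\Big\langle p_r,\sum_{t\le r}C_tx^*\Big\rangle+3\kappa G\,\Reg\le3\kappa(\OPT+G\,\Reg).
\]
Hence every completed epoch has $D\le6\kappa(\OPT+G(\Reg+2))$.

In every round $\Lambda_t\le\lfloor\Lambda_{t-1}\rfloor+2\cdot\one$. So the cost of an epoch, completed or not, has norm at most $D+2G\le3D$. If no epoch is completed, then $\ALG\le3G$. Otherwise let $D$ be the parameter of the last completed epoch. At most one epoch follows it, so
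\[
\ALG\le3(G+2G+\dots+2D)\le12D\le72\kappa\big(\OPT+G(\Reg+2)\big).
\]
Since $\ALG\le TG$ always, the exceptional event adds at most $G$ to the expectation.
\end{proof}

\section{Lower Bound}
We now show that the saving in Theorem \ref{upper} cannot be made much larger. The analysis above indicates what is needed: about $\sqrt d$ coordinates of uncertain status, and two families of sets whose pairwise intersections are all small.

\subsection{Construction}
Let $\ell\ge2$ be an integer and $q\ge2$ a power of two. Let $F$ be the field with $q$ elements, ordered arbitrarily. Let $K$ be the field with $q^\ell$ elements, identified with $F^\ell$ by a fixed bijection.

Consider the ordered tree whose nodes are the strings over $F$ of length at most $\ell+1$. We write $x|j$ for the prefix of $x$ of length $j$. For a node $x$ of depth at most $\ell$, let $\hat x\in K$ be obtained by appending zeros to $x$. At each fixed depth the map $x\mapsto\hat x$ is injective.

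A \emph{labeling} $u$ assigns a bit to every node of depth $1,\dots,\ell$, and $\bar u$ denotes the complementary labeling. For a node $x$ of depth $j\in[\ell]$ we define two polynomials.
\begin{itemize}
\item The polynomial $P_{x,u}$ over $K$ has as its coefficients the bits that $u$ assigns to the left siblings of $x$, in order. Its degree is less than $q$.
\item The polynomial $Q_{x,u}$ over $F$ has as its coefficients the $j\ell$ symbols of
$\big(P_{x|1,u}(\hat x),\dots,P_{x|j,u}(\hat x)\big)\in K^j=F^{j\ell}$.
Its degree is less than $\ell^2$.
\end{itemize}
Different depths occupy different coefficients of $Q_{x,u}$. A disagreement between two labelings at one depth therefore cannot be cancelled at another.

For a leaf $w=(w_1,\dots,w_{\ell+1})$ put
\[
\sig(w,u)=\big(Q_{w|j,u}(w_{j+1})\big)_{j\in[\ell]}\in F^\ell,\qquad
\bits(w,u)=\big(u(w|j)\big)_{j\in[\ell]}\in\{0,1\}^\ell .
\]
The cost coordinates are the triples in $F^{\ell+1}\times F^\ell\times\{0,1\}^\ell$, of which there are $q^{2\ell+1}2^\ell$. Define
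\[
A_u=\{(w,\sig(w,u),\bits(w,u)):w\in F^{\ell+1}\},\qquad
Z_u=\{(w,\sig(w,u),\bits(w,\bar u)):w\in F^{\ell+1}\}.
\]

\begin{lemma}\label{overlap}
For all labelings $u$ and $v$, we have $|A_u\cap Z_v|\le m:=2q^3\ell^{2\ell+1}$.
\end{lemma}
\begin{proof}
Call a leaf $w$ \emph{common} if $\sig(w,u)=\sig(w,v)$ and $u(w|j)\ne v(w|j)$ for all $j\in[\ell]$. The number of common leaves is $|A_u\cap Z_v|$.

Call the root \emph{leading}. Call a labeled node leading if its parent is leading and it is the leftmost child of that parent on which $u$ and $v$ differ. There is at most one leading node at each depth. In particular, at most $q$ common leaves have a leading parent.

For any other common leaf $w$, let $x=w|k$ be its shortest prefix that is not leading, so $1\le k\le\ell$. The parent of $x$ is leading, so there are at most $\ell q$ possibilities for $x$. The labelings differ at $x$, and $x$ is not leading, so they also differ at a left sibling of $x$. Hence $P_{x,u}\ne P_{x,v}$.

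Fix such a node $x$. For $k\le j\le\ell+1$, let $n_j$ be the number of nodes of depth $j$ that extend $x$ and are prefixes of common leaves. Thus $n_k\le1$. Let $x'$ be one of these nodes, of depth $j\le\ell$.
\begin{itemize}
\item If $Q_{x',u}=Q_{x',v}$, then $\hat x'$ is a root of the nonzero polynomial $P_{x,u}-P_{x,v}$. This happens for fewer than $q$ nodes of depth $j$, and they have at most $q^2$ children in total.
\item Otherwise $Q_{x',u}$ and $Q_{x',v}$ agree at no more than $\ell^2-1$ points. So at most $\ell^2-1$ children of $x'$ are prefixes of common leaves.
\end{itemize}
Therefore $n_{j+1}\le(\ell^2-1)n_j+q^2$. By induction $n_{k+i}\le q^2\ell^{2i}$, and so $n_{\ell+1}\le q^2\ell^{2\ell}$. In total there are at most $q+\ell q\cdot q^2\ell^{2\ell}\le m$ common leaves.
\end{proof}

\subsection{Adversarial Setup}
We use the monotone norm
\[
\|x\|=\max\Big\{\|x\|_\infty,\ \max_u\sum_{e\in A_u}|x(e)|\Big\}.
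\]
The same formula defines a monotone norm in any larger dimension, where the extra coordinates are never charged. Lemma \ref{overlap} gives $\|\one_{Z_v}\|\le m$ for every labeling $v$.

The actions are the labelings. The adversary draws a uniformly random labeling $\omega$ and visits the leaves in lexicographic order. It spends $M$ rounds at each leaf, so $T=Mq^{\ell+1}$. At leaf $w$, action $u$ costs one unit in the coordinate
\[
\big(w,\ \sig(w,\omega),\ \bits(w,u)\big)
\]
and nothing in any other coordinate.

\subsection{Results}
The action $\bar\omega$ is cheap in hindsight. The learner, on the other hand, cannot avoid $A_\omega$, because the costs reveal the bit at a node only after all leaves below that node have been visited.

\begin{theorem}\label{lower}
For all large $d$ there is a monotone norm on $\R^d$, and a number of actions $n\le2^{\sqrt d}$, for which every $R$-competitive learner has
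\[
R\ge\sqrt d\,\exp\!\big(-O(\sqrt{\ln d\,\ln\ln d})\big).
\]
This holds even if the learner sees $C_t$ before choosing $x_t\in\Delta_n$.
\end{theorem}
\begin{proof}
The cost matrix at a leaf $w'$ depends on $\omega$ only through the bits at left siblings of prefixes of $w'$. If $w'\le w$ in lexicographic order, none of these nodes is a prefix of $w$. Hence $\bits(w,\omega)$ is uniform on $\{0,1\}^\ell$ and independent of all cost matrices up to and including those at $w$. It is therefore independent of the learner's plays at $w$.

At leaf $w$, the cost of action $u$ falls in $A_\omega$ exactly when $\bits(w,u)=\bits(w,\omega)$. So in every round the learner puts an expected cost of $2^{-\ell}$ on $A_\omega$, and $\E\,\ALG\ge2^{-\ell}T$. The action $\bar\omega$ has total cost $M\one_{Z_\omega}$, so $\OPT\le Mm$ for every $\omega$. Averaging the competitive guarantee over $\omega$ and letting $M\to\infty$ gives
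\begin{equation}\label{ratio}
R\ge\frac{q^{\ell+1}}{2^\ell m}=\frac{q^{\ell-2}}{2^{\ell+1}\ell^{2\ell+1}} .
\end{equation}

It remains to choose the parameters. Let $\lambda=\log_2d$ and $q=2^{\lceil\sqrt{\lambda\log_2\lambda}\rceil}$. Let $\ell$ be the largest integer with $q^{2\ell+1}2^\ell\le d$. For large $d$ we have $2\le\ell\le\sqrt{\lambda/\log_2\lambda}$. The number of labeled nodes is at most $2q^\ell\le\sqrt d$, which gives the bound on $n$. By maximality, $d<q^{2\ell+3}2^{\ell+1}$. Substituting in (\ref{ratio}),
\[
R\ge\sqrt d\;q^{-7/2}\,2^{-3(\ell+1)/2}\,\ell^{-(2\ell+1)}=\sqrt d\;2^{-O(\sqrt{\lambda\log\lambda})}.\qedhere
\]
\end{proof}

Theorems \ref{upper} and \ref{lower} prove (\ref{main}). Both bounds carry over to the problem with a budget. For the upper bound we use the Lagrangian method of \cite{ISSS19,KS20}.

\begin{corollary}\label{bwk}
The optimal competitive ratio over all monotone norms on $\R^d$ is
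\[
\sqrt d\,\exp\!\big(-(\ln d)^{1/2+o(1)}\big),
\]
and more precisely satisfies bounds of the form (\ref{main}), for each of the following problems:
\begin{enumerate}
\item online learning with vector costs, with full or bandit feedback;
\item bandits with knapsacks, with known $V$ and $B=\Omega(T)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Only the second problem remains. For the upper bound, run a single epoch of Algorithm \ref{alg} with $D=B-2G$, which is positive for large $T$. Play the null action once the epoch is completed. The total cost has norm at most $D+2G=B$. Let $\eta=V/(6\kappa B)$, and let the scalar learner maximize
\[
\text{(reward of $x$ in round $t$)}-\eta\ip{p_{t-1}}{C_tx}.
\]
These gains lie in an interval of length $1+VG/(2B)$, which stays bounded as $T$ grows. After rescaling, the regret is thus $o(T)$, except with probability $T^{-2}$.

Let $x^*$ be the benchmark, and let $\tau^*$ be the last round in which it is within the budget. Apply the regret bound at the earlier of $\tau^*$ and the end of the epoch. If the epoch is completed by round $\tau^*$, compare with the null action. By (\ref{charge}), the reward is then at least
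\[
\eta(D/2-6\kappa G)-o(T)=V/(12\kappa)-o(T).
\]
Otherwise compare with $x^*$. The prices are nondecreasing and have dual norm at most $3\kappa$, so the reward is at least $V-3\eta\kappa B-o(T)=V/2-o(T)$. Hence the learner is $12\kappa_d$-competitive.

For the lower bound, add a null action to the instance of Theorem \ref{lower}, give every other action reward $1$, and set $B=Mm$. The action $\bar\omega$ shows that $V=T$ for every $\omega$, so $V$ reveals nothing about $\omega$. By the same independence argument, the learner's expected cost on $A_\omega$ is $2^{-\ell}$ times its expected reward. This cost never exceeds $B+1$. The expected reward is therefore at most $2^\ell(Mm+1)$, and (\ref{ratio}) follows again.
\end{proof}

\section{Conclusions and Discussions}
We studied online learning with vector costs under an arbitrary monotone norm. The factor $\sqrt d$ that limits Euclidean and supermodular approximation is not the true competitive ratio. For every norm it can be reduced by a factor $\exp(\Omega(\sqrt{\log d}))$, and there are norms for which the reduction is at most $\exp(O(\sqrt{\log d\log\log d}))$. Both bounds come from studying how small the intersections $A(u)\cap Z(v)$ can be for all pairs of outcomes at once.

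Several questions are left open. The two exponents differ by a factor of order $\sqrt{\log\log d}$, and we do not know which is correct. The upper bound is information-theoretic: its constants are large, and the prices of Lemma \ref{prices} solve a convex program of exponential size. An efficient learner with ratio $o(\sqrt d)$ would need a new idea. Finally, our ratio is the worst case over the number of actions, and the lower bound uses up to $2^{\sqrt d}$ of them. It does not describe the case where $n$ is polynomial in $d$.

\end{document}
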